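\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbf G}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\dd}{\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Risk aversion and the network spectrum]{Risk aversion and the network spectrum in linear-quadratic-Gaussian graphon mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much risk aversion a network can bear. We consider linear-quadratic-Gaussian graphon mean-field games with exponential costs, in which the agents interact through their costs only and each one tracks $c$ times its graphon-weighted mean state. The graphon operator $\G$ need not be symmetric. Risk aversion is measured by a level $\theta$ such that $2\gamma\sigma\sigma^\top\le\theta BR^{-1}B^\top$. For $0<\theta\le1$, the game is uniquely solvable for all agent models of level $\theta$, in all dimensions and on all horizons, if and only if no eigenvalue $\mu\ne1$ of $c\G$ lies in the hyperbolic region $|\mu|-|\mu-1|>\sqrt{1-\theta^2}$. For $\theta>1$, with the individual Riccati equation assumed solvable, the forbidden set jumps to $\mathbb C\setminus\{0,1\}$. Thus a consensus game on a regular undirected graphon, which is always solvable for risk-neutral agents, remains so at level $\theta\le1$ exactly when its spectral gap is at least $(1-\sqrt{1-\theta^2})/2$. Sufficiency comes from a sharp inequality for the risk-sensitive best response, and necessity from time-invariant oscillators in dimension two. We also show that the limit game is solvable exactly when the finite games have decentralized $o(1)$-Nash equilibria with bounded costs. An explicit example closes the paper.
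\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} replace a large stochastic game by a control problem for one agent and a consistency condition. Graphon mean-field games (GMFGs) \cite{CaH} do the same for agents on a dense network. In the linear-quadratic-Gaussian (LQG) case, consistency is a linear two-point boundary value problem, and it may have no solution.

For risk-neutral agents there are structural conditions that give solvability on every horizon. One pairs the state with the costate and uses a sign condition on the coupling; see \cite{PW,BSYY}, and \cite{FMP} for a recent extension to Volterra dynamics. On a graphon the problem splits along eigenfunctions \cite{ACL,GCH}, and one obtains conditions on the eigenvalues \cite{XGHG}.

Less is known for the exponential costs introduced by Jacobson \cite{J}. Tembine, Zhu and Ba\c sar \cite{TZB} formulated risk-sensitive MFGs and gave a uniqueness criterion for local couplings. In LQG models, Moon and Ba\c sar \cite{MB} used a contraction condition, and Wang and Huang \cite{WH} worked through the solvability of Riccati equations. Delarue and Lavigne \cite{DL} proved uniqueness by monotonicity for a different equilibrium notion, in which the mean field is computed under the worst-case measure. The closest work is that of Chen and Huang \cite{CH}, who introduced risk-sensitive LQG GMFGs and proved an $\varepsilon$-Nash theorem. They obtain solvability under a contraction condition, which restricts the horizon, or under an operator monotonicity condition. Imposed on the whole space, the latter holds only if the risk parameter drops out of the equations (Remark \ref{rem:CH}).

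In this paper we fix the network and ask for which levels of risk aversion the game is solvable, whatever the dynamics and the horizon. We use the model of \cite{CH} without drift coupling, and we allow directed networks. A standing assumption of \cite{CH} is $2\gamma\sigma\sigma^\top\le BR^{-1}B^\top$, where it serves to solve the Riccati equation of a single agent. We insert a factor $\theta$ on the right-hand side and find that this number also governs the equilibrium. A risk-averse agent steers against an adverse drift which, on average, never occurs. Its mean state can therefore overshoot its target, and the network feeds the overshoot back.

Our contributions are the following.
\begin{itemize}
\item For $0<\theta\le1$, we prove that the map from a target to the mean of the best response has gain at most $2/(1+\sqrt{1-\theta^2})$ in the norm of the state cost, and that this constant is optimal. The underlying inequality (Theorem \ref{thm:gain}) gives a solvability condition on undirected graphons for matrix couplings and arbitrary horizons (Theorem \ref{thm:matrix}).

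\item For scalar couplings $\Gamma=\Gamma_f=cI_n$, we characterize the networks on which every agent model of level $\theta$ has an equilibrium (Theorem \ref{thm:main}). For $\theta\le1$ the spectrum of $c\G$, apart from the point $1$, must avoid the inside of one branch of a hyperbola with foci $0$ and $1$. For $\theta>1$ only the two foci are allowed, so the assumption of \cite{CH} marks an exact boundary. The new obstructions never occur for scalar states.

\item We show that the GMFG equation system is solvable if and only if the $N$-player games, on graphs without self-loops, admit decentralized $o(1)$-Nash equilibria with bounded costs (Theorem \ref{thm:Nash}). The obstructions are therefore present in the finite games as well.
\end{itemize}

Section \ref{sec:problem} sets up the model. Section \ref{sec:BR} studies the best response, and Section \ref{sec:consistency} the consistency condition. Section \ref{sec:Nash} treats finite populations. Section \ref{sec:num} works out an example, and Section \ref{sec:conclusion} contains closing remarks.

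\section{Problem formulation and preliminary}\label{sec:problem}

For $a,b\in\mathbb C^n$ and a real symmetric matrix $Q\ge0$, we write $\langle a,b\rangle=a^*b$ and $\|a\|_Q^2=\langle a,Qa\rangle$. Differential equations and matrix inequalities are understood for almost every $t\in[0,T]$. Constants denoted by $C$ may change from line to line.

\subsection{Preliminary}
A \emph{kernel} is a measurable function $g:[0,1]^2\to[0,1]$, and a \emph{graphon} is a symmetric kernel. The operator
\[
(\G f)(\alpha)=\int_0^1g(\alpha,\beta)f(\beta)\dd\beta
\]
is compact on $L^2([0,1];\mathbb C)$. Its spectrum $\spec(\G)$ consists of $0$ and of eigenvalues that can accumulate only at $0$. It acts on vector functions componentwise. We divide $[0,1]$ into consecutive intervals $I_1^N,\dots,I_N^N$ of length $1/N$, with midpoints $\alpha_1,\dots,\alpha_N$.

\subsection{Graphon MFG}
Agent $i\in\{1,\dots,N\}$ has a state in $\mathbb R^n$ given by
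\begin{equation}\label{state}
\dd x_i=(Ax_i+Bu_i)\dd t+\sigma\dd w_i,\qquad x_i(0)=\xi_i,
\end{equation}
where the $w_i$ are independent standard Brownian motions. Given weights $g^N_{ij}\in[0,1]$, put $x_i^{(N)}=\frac1N\sum_jg^N_{ij}x_j$. For $\gamma>0$ and $\Gamma,\Gamma_f\in\mathbb R^{n\times n}$, the cost of agent $i$ is
\begin{gather*}
\mathcal J_i(u_i,u_{-i})=\E\exp\big(\gamma\Lambda(x_i,x_i^{(N)},u_i)\big),\\
\Lambda(x,z,u)=\int_0^T\big(\|x-\Gamma z\|_Q^2+\|u\|_R^2\big)\dd t+\|x(T)-\Gamma_fz(T)\|_{Q_f}^2 .
\end{gather*}
The set $\mathcal U_c^i$ consists of the Borel feedback laws $\varphi(t,x_1,\dots,x_N)$ that are Lipschitz in the states and bounded at the origin, uniformly in $t$. Such a law is \emph{decentralized} if it depends only on $(t,x_i)$. We write
\[
M=BR^{-1}B^\top,\qquad \Sigma=2\gamma\sigma\sigma^\top,
\]
and use the following assumptions. The last two concern only the finite games.

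\textbf{(A1)} $A,B,\sigma,Q,R$ are bounded measurable matrix functions on $[0,T]$. Moreover $Q\ge0$, $Q_f\ge0$, and $R$ is uniformly positive definite.

\textbf{(A2)} The following Riccati equation has a symmetric solution on $[0,T]$:
\begin{equation}\label{Riccati}
\dot\Pi+\Pi A+A^\top\Pi-\Pi(M-\Sigma)\Pi+Q=0,\qquad\Pi(T)=Q_f.
\end{equation}

\textbf{(A3)} The map $\alpha\mapsto g(\alpha,\cdot)$ is continuous from $[0,1]$ to $L^1[0,1]$.

\textbf{(A4)} The variables $\xi_1,\dots,\xi_N,w_1,\dots,w_N$ are independent, and the $\xi_i$ lie in a compact set not depending on $N$. For some $m^x\in C([0,1];\mathbb R^n)$, $\max_i|\E\xi_i-m^x_{\alpha_i}|\to0$.

\textbf{(A5)} $g^N_{ii}=0$, and $\max_i\sum_j\big|g^N_{ij}/N-\int_{I_j^N}g(\alpha_i,\beta)\dd\beta\big|\to0$.

\begin{definition}
An \emph{agent model} is a collection $(n,T,A,B,\sigma,Q,R,Q_f,\gamma)$ satisfying (A1)--(A2). It has \emph{level} $\theta>0$ if $\Sigma\le\theta M$. The class of all agent models of level $\theta$ is denoted by $\mathcal C_\theta$.
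\end{definition}

If $\Sigma\le M$, which is assumption (H4) of \cite{CH}, then \eqref{Riccati} is the Riccati equation of a standard regulator and (A2) holds automatically. For $0<\theta\le1$ we set
\[
\rho=\sqrt{1-\theta^2},\qquad\kappa=\frac{1+\rho}2\in\Big[\frac12,1\Big).
\]

\section{The best response and its gain}\label{sec:BR}

A \emph{target} is a pair $y=(y(\cdot),y_f)\in L^2([0,T];\mathbb C^n)\times\mathbb C^n$. For targets we define
\[
(y,y')=\int_0^T\langle y,Qy'\rangle\dd t+\langle y_f,Q_fy_f'\rangle,\qquad\tn y^2=(y,y).
\]
A continuous path $m$ is identified with the target $(m(\cdot),m(T))$. For a continuous path $z$, the target $(\Gamma z(\cdot),\Gamma_fz(T))$ is denoted by $\bG z$. Given $y$ and $m(0)$, the system
\begin{equation}\label{mean}
\left\{\begin{aligned}
\dot S&=-\big(A^\top-\Pi(M-\Sigma)\big)S+Qy,\qquad S(T)=-Q_fy_f,\\
\dot m&=(A-M\Pi)m-MS
\end{aligned}\right.
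\end{equation}
has a unique solution. For $m(0)=0$ we write $m=Ky$.

Call a progressively measurable control \emph{admissible} if
\[
|u(t)|\le C\Big(1+\sum_j\sup_{t'\le t}\Big|\int_0^{t'}\sigma\dd w_j\Big|\Big)
\]
for some constant $C$. By Gronwall's inequality, feedback laws generate admissible controls.

\textbf{Problem (BR).} For a deterministic $z\in C([0,T];\mathbb R^n)$, minimize $J_i(z;u)=\E\exp(\gamma\Lambda(x_i,z,u))$ over admissible $u$, subject to \eqref{state}.

Let $S$ solve \eqref{mean} with $y=\bG z$. Put $V(t,x)=x^\top\Pi x+2x^\top S+V_0$, where
\[
\dot V_0=S^\top(M-\Sigma)S-\|y\|_Q^2-\Tr(\sigma\sigma^\top\Pi),\qquad V_0(T)=\|y_f\|_{Q_f}^2 .
\]
The first assertion of the next lemma is classical; see \cite{J} and \cite[Theorem 3.1]{CH}.

\begin{lemma}\label{lem:BR}
Under (A1), (A2) and (A4), the feedback $\bar u_i[z]=-R^{-1}B^\top(\Pi x_i+S)$ solves Problem (BR), with value $J_i^*(z)=\E e^{\gamma V(0,\xi_i)}$. If $\bar u$ is the control process that it generates, then every admissible $u$ satisfies
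\begin{equation}\label{convex}
J_i(z;u)-J_i^*(z)\ge\frac\gamma2\,\E\int_0^T\|u-\bar u\|_R^2\dd t .
\end{equation}
\end{lemma}

\begin{proof}
Put $P=\Pi x_i+S$. It\^o's formula gives
\[
e^{\gamma\Lambda(x_i,z,u)}=e^{\gamma V(0,\xi_i)}\,\mathcal E_T\,\exp\Big(\gamma\int_0^T\|u+R^{-1}B^\top P\|_R^2\dd t\Big),
\]
where $\mathcal E$ is the stochastic exponential of $2\gamma\int P^\top\sigma\dd w_i$. As $\sup_t|P|$ has sub-Gaussian tails, Novikov's condition holds on all sufficiently short intervals. Hence $\mathcal E$ is a martingale \cite[Corollary 3.5.14]{KS}, and the first assertion follows.

Write $\Lambda_u$ for the quadratic cost of $u$. Then
\[
\tfrac12(\Lambda_u+\Lambda_{\bar u})\ge\Lambda_{(u+\bar u)/2}+\tfrac14\int_0^T\|u-\bar u\|_R^2\dd t .
\]
We use the convexity of the exponential and the bound $e^{a+b}\ge e^a+b$ for $a,b\ge0$. Since $J_i(z;\frac{u+\bar u}2)\ge J_i^*(z)$, we obtain \eqref{convex}.
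\end{proof}

The mean of the optimal state is the function $m$ in \eqref{mean} with $m(0)=\E\xi_i$. Thus $K$ describes how this mean reacts to a change of target. By \eqref{Riccati}, the mean costate $p=\Pi m+S$ satisfies
\begin{equation}\label{costate}
\dot m=Am-Mp,\quad\dot p=-(A^\top+\Pi\Sigma)p-Q(m-y),\quad p(T)=Q_f(m(T)-y_f).
\end{equation}
For $\Sigma=0$ these are the risk-neutral equations. The extra term $\Pi\Sigma p$ has no sign in the usual pairing $\langle m,p\rangle$ of \cite{PW,BSYY}. We correct the pairing by a multiple of $\langle m,\Pi m\rangle$. The resulting bound does not depend on the plant, in the spirit of Kalman's inequality for the optimal regulator \cite{K}.

\begin{theorem}\label{thm:gain}
Consider a model in $\mathcal C_\theta$ with $0<\theta\le1$. For every target $y$ and every $s\in\mathbb C$ with $|s|\le\rho$,
\begin{equation}\label{key}
\tn{y-Ky}\le\tn{y-sKy},
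\end{equation}
and equality holds only if $Ky\equiv0$. In particular,
\begin{equation}\label{gain}
\re(Ky,y)\ge\kappa\tn{Ky}^2,\qquad\tn{Ky}\le\kappa^{-1}\tn y,
\end{equation}
and the first inequality in \eqref{gain} is strict unless $Ky\equiv0$.
\end{theorem}

\begin{proof}
Put $m=Ky$, $q=\Pi m$ and $\omega=1-s$, and define
\[
L=2\re\langle\omega m,p\rangle-|\omega|^2\langle m,\Pi m\rangle .
\]
By \eqref{costate} and \eqref{Riccati},
\begin{align*}
-\tfrac{\dd}{\dd t}\langle m,p\rangle&=\|p\|_M^2+\langle q,\Sigma p\rangle+\langle m,Q(m-y)\rangle,\\
\tfrac{\dd}{\dd t}\langle m,\Pi m\rangle&=\|q\|_M^2-2\re\langle q,Mp\rangle-\|q\|_\Sigma^2-\|m\|_Q^2 .
\end{align*}
We complete the squares in $Q$, $M$ and $\Sigma$ separately, using $2\re\omega=|\omega|^2+1-|s|^2$, $p-q=S$ and $p-\omega q=sp+\omega S$. This gives
\[
-\dot L=\|m-y\|_Q^2-\|sm-y\|_Q^2+F(p,S),
\]
where
\[
F(p,S)=(1-|s|^2)\|p\|_M^2+\|\omega S\|_M^2+\|p\|_\Sigma^2-\|sp+\omega S\|_\Sigma^2 .
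\]
Moreover, $L(0)=0$ and $L(T)=\|m(T)-y_f\|_{Q_f}^2-\|sm(T)-y_f\|_{Q_f}^2$. Therefore
\begin{equation}\label{identity}
\tn{y-sm}^2-\tn{y-m}^2=\int_0^TF(p,S)\dd t .
\end{equation}

The Hermitian form $F$ is nonnegative on $\mathbb C^n\times\mathbb C^n$. Indeed, by the Cauchy--Schwarz inequality,
\[
\|sp+\omega S\|_\Sigma^2\le\Big(\frac{|s|^2}{1+\theta}+\theta\Big)\Big((1+\theta)\|p\|_\Sigma^2+\frac1\theta\|\omega S\|_\Sigma^2\Big),
\]
and the first factor is at most $1$ because $|s|^2\le1-\theta^2$. In the second factor,
\[
\theta\|p\|_\Sigma^2\le\theta^2\|p\|_M^2\le(1-|s|^2)\|p\|_M^2,\qquad\theta^{-1}\|\omega S\|_\Sigma^2\le\|\omega S\|_M^2 .
\]
This proves \eqref{key}.

If equality holds, then $F(p,S)=0$ almost everywhere. Since $\sqrt F$ is a seminorm and $(p,p)=(p,S)+(0,q)$,
\[
\theta\|p\|_M\le\sqrt{F(p,p)}\le\sqrt{F(0,q)}\le2\|\Pi m\|_M .
\]
Hence $|\dot m|\le C|m|$, and $m(0)=0$ yields $m\equiv0$. Finally, for $s=\rho$ the left-hand side of \eqref{identity} equals $2(1-\rho)\big(\re(m,y)-\kappa\tn m^2\big)$, which gives \eqref{gain}.
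\end{proof}

\section{Consistency condition}\label{sec:consistency}

Given $m^x\in C([0,1];\mathbb R^n)$, the GMFG equation system asks for real functions $m_\alpha(t),S_\alpha(t),z_\alpha(t)$, continuous in $(\alpha,t)$, such that for all $\alpha\in[0,1]$,
\begin{equation}\label{GMFG}
\left\{\begin{aligned}
&(m_\alpha,S_\alpha)\text{ solves \eqref{mean} with }y=\bG z_\alpha\text{ and }m_\alpha(0)=m^x_\alpha,\\
&z_\alpha(t)=\int_0^1g(\alpha,\beta)m_\beta(t)\dd\beta .
\end{aligned}\right.
\end{equation}
Eliminating $m$ gives the system (4.2) of \cite{CH} with $D=0$.

\subsection{Spectral reduction}
We call $\lambda\in\mathbb C$ \emph{resonant} if $m=K(\lambda\bG m)$ for some continuous path $m\not\equiv0$. The next lemma is a Fredholm alternative. For symmetric kernels the reduction to eigenvalues is standard \cite{GCH}; the proof below also covers directed networks.

\begin{lemma}\label{lem:reduction}
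Assume (A1)--(A3).

(i) If no eigenvalue of $\G$ is resonant, then \eqref{GMFG} has a unique solution for every $m^x$.

(ii) If some eigenvalue of $\G$ is resonant, then \eqref{GMFG} never has a unique solution, and it has none for $m^x$ outside a proper closed subspace of $C([0,1];\mathbb R^n)$.
\end{lemma}

\begin{proof}
With $y=\lambda\bG m$, the differential equations in \eqref{mean} form a linear system for $(m,S)$ whose coefficients are affine in $\lambda$. By the Peano--Baker series, its propagator $\Phi(\lambda)$ from $0$ to $T$ is entire in $\lambda$. The terminal condition reads
\begin{equation}\label{shoot}
Y(\lambda)m(0)+W(\lambda)S(0)=0,\qquad[\,Y(\lambda)\ \ W(\lambda)\,]=[\,\lambda Q_f\Gamma_f\ \ I_n\,]\,\Phi(\lambda).
\end{equation}
Since $m\equiv0$ forces $S\equiv0$, the number $\lambda$ is resonant exactly when $\det W(\lambda)=0$. Clearly $0$ is not resonant.

(i) Regard \eqref{GMFG} as an equation in $(L^2[0,1])^{2n}$. The same series shows that it is equivalent to $Y(\G)m^x+W(\G)S(0)=0$. The entries of $W(\G)$ commute. Its determinant $(\det W)(\G)$ is invertible by the spectral mapping theorem, so $W(\G)$ is invertible by Cramer's rule. Thus there is a unique solution in $C([0,T];(L^2[0,1])^{2n})$, and it is real. By (A3) and the boundedness of $g$, the function $z=\G m$ is jointly continuous. Solving \eqref{mean} at each node with this $z$ gives a continuous version of $(m,S)$.

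(ii) Let $\G f=\lambda f$ with $f\ne0$ and $\lambda$ resonant. Then $\lambda\ne0$, and $f$ may be taken continuous. Let $(m,S)$ be a nonzero solution associated with the resonance. The real and imaginary parts of $f(\alpha)(m(t),S(t),\lambda m(t))$ solve \eqref{GMFG} with $m^x=0$, and one of them is nonzero. This rules out uniqueness.

The transposed kernel has the same nonzero eigenvalues. Choose $\phi\ne0$ with $\int\phi(\alpha)g(\alpha,\cdot)\dd\alpha=\lambda\phi$, and choose $a\ne0$ with $a^\top W(\lambda)=0$. Then $a^\top Y(\lambda)\neq0$, because $[\,Y\ W\,]$ has rank $n$. Integrating any solution of \eqref{GMFG} against $\phi$ and using \eqref{shoot}, we find
\begin{equation}\label{compat}
a^\top Y(\lambda)\int_0^1\phi(\alpha)m^x_\alpha\dd\alpha=0 .
\end{equation}
This is a nontrivial continuous linear condition on $m^x$.
\end{proof}

\begin{theorem}\label{thm:matrix}
Let $g$ be a graphon satisfying (A3), and consider a model in $\mathcal C_\theta$ with $0<\theta\le1$. Suppose that
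\begin{equation}\label{matrixcond}
\lambda(Q\Gamma+\Gamma^\top Q)\le(1+\rho)Q,\qquad\lambda(Q_f\Gamma_f+\Gamma_f^\top Q_f)\le(1+\rho)Q_f
\end{equation}
for $\lambda=\min\spec(\G)$ and $\lambda=\max\spec(\G)$. Then \eqref{GMFG} has a unique solution for every $m^x$.
\end{theorem}

\begin{proof}
By linearity, \eqref{matrixcond} holds at every eigenvalue $\lambda$. If $m=Ky$ with $y=\lambda\bG m$, it gives $\re(m,y)\le\kappa\tn m^2$. Theorem \ref{thm:gain} then forces $m\equiv0$, and Lemma \ref{lem:reduction} applies.
\end{proof}

\begin{remark}\label{rem:CH}
The monotonicity condition (H6)(iii) of \cite{CH}, which allows a drift coupling $D$, implies
\[
\langle D\G z,S\rangle-\langle M\G S,S\rangle-\langle\Pi\Sigma S,z\rangle+\langle(Q\Gamma-\Pi D)z,z\rangle\le0
\]
for all $z,S\in(L^2[0,1])^n$. Take $z=af_k$ and $S=bf_k$, with $a,b\in\mathbb R^n$ and $(f_k)$ orthonormal. Compactness gives $\G f_k\to0$, so $a^\top(Q\Gamma-\Pi D)a\le a^\top\Pi\Sigma b$ for all $a,b$. Hence $\Pi\Sigma=0$, and the equations are the risk-neutral ones. In \cite[Example 4.7]{CH} this is avoided by confining $m^x$ to a finite span of eigenfunctions. For $D=0$, Theorem \ref{thm:matrix} needs no such restriction.
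\end{remark}

\subsection{The resonance set}
Let $\Gamma=\Gamma_f=cI_n$ with $c\in\mathbb R$. Then $\lambda$ is resonant exactly when $\mu=c\lambda$ satisfies $m=\mu Km$ for some $m\not\equiv0$. In that case we say that the agent model \emph{resonates at} $\mu$. Define
\[
\mathcal R_\theta=\begin{cases}\big\{\mu\in\mathbb C\setminus\{1\}:\ |\mu|-|\mu-1|>\sqrt{1-\theta^2}\,\big\},&0<\theta\le1,\\[2pt]
\mathbb C\setminus\{0,1\},&\theta>1.\end{cases}
\]
For $\theta\le1$, the real points of $\mathcal R_\theta$ form the set $(\kappa,\infty)\setminus\{1\}$.

\begin{lemma}\label{lem:outside}
No model in $\mathcal C_\theta$ resonates at a point $\mu\notin\mathcal R_\theta$.
\end{lemma}

\begin{proof}
Let $m=Ky$ with $y=\mu m$. The case $\mu=0$ is trivial. If $\mu=1$, then \eqref{costate} gives $p\equiv0$, and so $m\equiv0$. In the remaining case, $\theta\le1$ and $|\mu|-\rho\le|\mu-1|$. Let $s$ be the point of the disc $\{|s|\le\rho\}$ nearest to $\mu$. Then $|\mu-s|\le|\mu-1|$, so $\tn{y-sm}\le\tn{y-m}$. Thus equality holds in \eqref{key}, and $m\equiv0$.
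\end{proof}

For the converse we use a linear oscillator whose control and noise act on the first coordinate. For $h>0$ and $\eta\ge0$, let $n=2$, $R=1$, $\gamma=\theta/2$ and
\begin{equation}\label{osc}
A=\begin{pmatrix}\frac{1-\theta}2-h&\eta\\-\eta&0\end{pmatrix},\quad B=\sigma=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=\begin{pmatrix}2h&0\\0&0\end{pmatrix},\quad Q_f=I_2 .
\end{equation}
Here $\Sigma=\theta M$, and $\Pi\equiv I_2$ solves \eqref{Riccati}. Hence the model belongs to $\mathcal C_\theta$ for every $T$, also when $\theta>1$.

\begin{lemma}\label{lem:inside}
For every $\theta>0$ and $\mu\in\mathcal R_\theta$, there exist $h>0$, $\eta\ge0$ and $T>0$ such that \eqref{osc} resonates at $\mu$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We choose $h>0$ and $\delta\in\mathbb C$ such that
\begin{equation}\label{delta}
\delta^2=h^2-(2\mu-1)h+\tfrac14,\qquad\delta\ne0,\qquad0\le\re\delta<\theta/2 .
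\end{equation}
If $\theta>1$, any small $h$ will do, with $\delta$ close to $1/2$. If $\theta\le1$, write $2\mu-1=\cosh(a+\mathrm ib)$ with $a\in\mathbb R$ and $0\le b\le\pi$. Then $|\mu|-|\mu-1|=\cos b$, so $\cos b>\rho$ and $\sin b<\theta$. Set
\[
h=\frac{\cos b}{2\cosh a},\qquad\delta=\frac{\sin b-\mathrm i\cos b\,\tanh a}2 .
\]
Squaring verifies the identity in \eqref{delta}, and $\delta\ne0$ because $\mu\ne1$.

\textbf{Step 2.} We compute the determinant of the boundary value problem. Let $U_j=(m_j,p_j)^\top$ collect the $j$th coordinates of $m$ and $p$. With $y=\mu m$, equation \eqref{costate} becomes
\[
\dot U_1=\Xi U_1+\eta U_2,\quad\dot U_2=-\eta U_1,\qquad
\Xi=-\frac\theta2I_2+\begin{pmatrix}\frac12-h&-1\\-2h(1-\mu)&h-\frac12\end{pmatrix}.
\]
The boundary conditions are $U_j(0)=p_j(0)\mathbf e$ and $\ell U_j(T)=0$, where $\mathbf e=(0,1)^\top$ and $\ell=(\mu-1,\,1)$. The eigenvalues of $\Xi$ are $r_{1,2}=-\theta/2\pm\delta$, and both have negative real part. Let $P_1,P_2$ be the spectral projections, and put $\nu_k=\ell P_k\mathbf e$. Then
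\[
\nu_{1,2}=\frac12\pm\frac{h+\frac12-\mu}{2\delta},\qquad\nu_1+\nu_2=1,\qquad\nu_1\nu_2=\frac{\mu(1-\mu)}{4\delta^2}\ne0 .
\]
The vector $(\ell P_kU_1,\ell P_kU_2)^\top$ starts at $\nu_kp(0)$ and solves the linear equation with matrix
$E_k=\left(\begin{smallmatrix}r_k&\eta\\-\eta&0\end{smallmatrix}\right)$.
Hence the model resonates at $\mu$ if and only if
\[
\Delta:=\det\big(\nu_1e^{TE_1}+\nu_2e^{TE_2}\big)=0 .
\]
The traceless matrices $E_k'=E_k-\frac{r_k}2I_2$ satisfy $(E_k')^2=d_k^2I_2$ with $d_k^2=r_k^2/4-\eta^2$, and $\Tr(E_1'E_2')=r_1r_2/2-2\eta^2$. We use the identity $\det(X+X')=\det X+\det X'+\Tr(\operatorname{adj}(X)X')$ for $2\times2$ matrices. When $d_1d_2\ne0$, it gives
\begin{equation}\label{Delta}
\begin{aligned}
\Delta={}&\nu_1^2e^{r_1T}+\nu_2^2e^{r_2T}\\
&+\nu_1\nu_2e^{-\theta T/2}\big[(1-\chi)\cosh((d_1+d_2)T)+(1+\chi)\cosh((d_1-d_2)T)\big],
\end{aligned}
\end{equation}
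where $\chi=(r_1r_2/4-\eta^2)/(d_1d_2)$.

\textbf{Step 3.} We find a zero of $\Delta$. Note that $\mu$ is real whenever $\delta^2$ is real.

\emph{Case (A): $\re\delta=0$.} Take $\eta=0$. Then
\[
e^{\theta T/2}\Delta=\nu_1e^{\delta T}+\nu_2e^{-\delta T}=\cos(|\delta|T)+\frac{h+\frac12-\mu}{|\delta|}\sin(|\delta|T),
\]
which has positive zeros.

\emph{Case (B): $\delta$ is real.} Now $r_2<r_1<0$. Take $\eta^2=r_1r_2/4$. Then $\chi=0$, $d_1^2=r_1\delta/2<0$, and $d_2^2=\delta(\theta/2+\delta)/2>\delta^2$. Formula \eqref{Delta} becomes
\begin{equation}\label{realcase}
e^{\theta T/2}\Delta=\nu_1^2e^{\delta T}+\nu_2^2e^{-\delta T}+2\nu_1\nu_2\cos(|d_1|T)\cosh(d_2T).
\end{equation}
This expression is real. At $T=k\pi/|d_1|$ with $k$ a large integer, the last term dominates. So $\Delta$ changes sign infinitely often.

\emph{Case (C): $\re\delta>0$ and $\im\delta\ne0$.} Being entire and even in $\eta$, the determinant $\Delta$ is an entire function of $\zeta=\eta^2$. For small complex $\zeta$, choose $d_k=-\frac{r_k}2(1-4\zeta/r_k^2)^{1/2}$. With $\beta=(r_1^{-1}-r_2^{-1})^2\ne0$, we have
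\[
d_1+d_2=\tfrac\theta2+O(\zeta),\qquad d_1-d_2=-\delta+O(\zeta),\qquad\chi=1+2\beta\zeta+O(\zeta^2).
\]
Put $\zeta=ve^{r_1T}$ and let $T\to\infty$. Since $\re r_1<0$, we have $\zeta T\to0$. By \eqref{Delta}, locally uniformly in $v\in\mathbb C$,
\[
e^{-r_1T}\Delta\longrightarrow\nu_1^2+\nu_1\nu_2(1-\beta v)=\nu_1(1-\nu_2\beta v).
\]
The limit has the simple zero $v_0=1/(\nu_2\beta)$. By Rouch\'e's theorem, for all large $T$ the determinant has exactly one zero $v(T)$ in the disc $|v-v_0|<|v_0|/2$. This zero is simple, so it is continuous in $T$. Its argument stays bounded, whereas that of $e^{r_1T}$ is $T\im\delta$. Hence $\zeta=v(T)e^{r_1T}$ is real and positive for some $T$, and we take $\eta=\sqrt\zeta$.
\end{proof}

Lemmas \ref{lem:reduction}, \ref{lem:outside} and \ref{lem:inside} together prove our main result.

\begin{theorem}\label{thm:main}
Let $g$ be a kernel satisfying (A3), let $\Gamma=\Gamma_f=cI_n$, and let $\theta>0$.

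(i) If $\spec(c\G)\cap\mathcal R_\theta=\emptyset$, then \eqref{GMFG} has a unique solution for every model in $\mathcal C_\theta$ and every $m^x$.

(ii) Otherwise there is a time-invariant model in $\mathcal C_\theta$, of the form \eqref{osc} and with a suitable horizon, for which \eqref{GMFG} never has a unique solution, and has none for $m^x$ outside a proper closed subspace.
\end{theorem}

\begin{remark}
The constants in \eqref{gain} and \eqref{matrixcond} cannot be improved. For \eqref{gain}, take $\mu\in(\kappa,1)$ and a resonant path $m$. Then $Km=m/\mu$, and $\tn m\ne0$ since $\tn y=0$ implies $Ky\equiv0$. Now let $\mu\downarrow\kappa$. For \eqref{matrixcond}, apply Theorem \ref{thm:main} with $g\equiv1$ and $c=\mu$.
\end{remark}

\begin{remark}\label{rem:scalar}
If $\Sigma=0$, or if $n=1$, resonance is possible only at real $\mu>1$. To see this, put $\psi\equiv1$ in the first case and $\psi(t)=\exp\int_0^t\Pi\Sigma$ in the second. Differentiating $\psi\langle m,p\rangle$ along a resonant solution gives
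\[
(\mu-1)\Big(\int_0^T\psi\|m\|_Q^2\dd t+\psi(T)\|m(T)\|_{Q_f}^2\Big)=\int_0^T\psi\|p\|_M^2\dd t>0 .
\]
So the rest of $\mathcal R_\theta$ requires both risk aversion and a second coordinate. The model \eqref{osc} couples two coordinates that would need different weights $\psi$. This idea was suggested by the critical skin effect for non-Hermitian chains \cite{LLMG}.
\end{remark}

\subsection{Examples}
All kernels below are assumed to satisfy (A3).

\begin{example}[Consensus]\label{ex:consensus}
Let $g$ be a graphon with constant degree $\int_0^1g(\alpha,\beta)\dd\beta=d_g>0$, and let $c=1/d_g$. Each agent then tracks the average of its neighbors. Since $\spec(c\G)\subset[-1,1]$, the risk-neutral game is always uniquely solvable by Remark \ref{rem:scalar}. Let $\mu_*$ be the largest point of $\spec(c\G)$ below $1$. For $\theta\le1$, solvability holds throughout $\mathcal C_\theta$ if and only if
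\[
1-\mu_*\ge\frac{1-\sqrt{1-\theta^2}}2 .
\]
For $\mu_*>1/2$ this reads $\theta\le2\sqrt{\mu_*(1-\mu_*)}$. A network made of weakly linked communities therefore tolerates very little risk aversion.
\end{example}

\begin{example}[Arbitrary networks]
Solvability holds for all kernels and all models in $\mathcal C_1$ if and only if $-1\le c\le1/2$. Indeed, $\mathcal R_1=\{\re\mu>1/2\}\setminus\{1\}$. For real $f$,
\[
\langle f,\G f\rangle\ge-2\|f^+\|_{L^1}\|f^-\|_{L^1}\ge-\tfrac12\|f\|_{L^2}^2 .
\]
Hence every eigenvalue has $-1/2\le\re\lambda\le1$, which proves sufficiency. If $c>1/2$, a constant graphon gives $c\G$ an eigenvalue in $(1/2,1)$. If $c<-1$, so does a multiple of $\frac12(1-f(\alpha)f(\beta))$, where $f$ is continuous, $|f|\le1$, $\int f=0$ and $\int f^2>1/|c|$.
\end{example}

\begin{example}[Repulsion]
Let $g\equiv1$ and $c<0$, so that the coupling is monotone in the sense of \cite{LL}. Every model in $\mathcal C_1$ has a unique equilibrium. For every $\theta>1$, however small $|c|$ is, some model in $\mathcal C_\theta$ has none for generic $m^x$, although Problem (BR) is well posed for it on every horizon.
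\end{example}

\section{$\varepsilon$-Nash equilibrium}\label{sec:Nash}

In this section the agent model is fixed and $\Gamma,\Gamma_f$ are arbitrary. All terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $i$ and $t$.

\begin{definition}
A profile $u$ is an \emph{$\varepsilon$-Nash equilibrium} if $\mathcal J_i(u)\le\mathcal J_i(v,u_{-i})+\varepsilon$ for every $i$ and every $v\in\mathcal U_c^i$.
\end{definition}

Write $\|X\|_{\psi_2}=\inf\{a>0:\E e^{\|X\|^2/a^2}\le2\}$. For independent centered random vectors in a separable Banach space, \cite[Theorem 6.21]{LT} states that
\begin{equation}\label{Tal}
\Big\|\sum_jX_j\Big\|_{\psi_2}\le C\Big(\E\Big\|\sum_jX_j\Big\|+\Big(\sum_j\|X_j\|_{\psi_2}^2\Big)^{1/2}\Big)
\end{equation}
with a universal constant $C$. The device of combining H\"older's inequality with a small change of $\gamma$, used below, is taken from the proof of \cite[Theorem 5.6]{CH}.

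\begin{lemma}\label{lem:approx}
Assume (A1), (A2), (A4) and $g^N_{ii}=0$. Let $u^N$ be decentralized profiles such that $\E\exp(\gamma\int_0^T\|u_j^N\|_R^2\dd t)$ is bounded in $j$ and $N$. Let $z_i$ be deterministic continuous paths with $z_i=\E x_i^{(N)}+o(1)$. Then
\[
\inf_{v\in\mathcal U_c^i}\mathcal J_i(v,u^N_{-i})=J_i^*(z_i)+o(1),\qquad\mathcal J_i(\bar u_i[z_i],u^N_{-i})=J_i^*(z_i)+o(1).
\]
\end{lemma}

\begin{proof}
The states $x_j$ are independent, and by \eqref{state} the variables $\sup_t|x_j|$ have bounded $\psi_2$ norms. In particular, $z_i$ and $J_i^*(z_i)$ are uniformly bounded. Put $\mathsf e_i=\tn{\bG(x_i^{(N)}-z_i)}$. This variable is not affected by the strategy of agent $i$. We apply \eqref{Tal} in the Hilbert space $L^2([0,T];\mathbb R^n)\times\mathbb R^n$, where $\E\|\sum X_j\|\le(\sum\E\|X_j\|^2)^{1/2}$. It gives $\|\mathsf e_i\|_{\psi_2}=o(1)$. Hence $\E\exp(a\mathsf e_i^2)=1+o(1)$ for each fixed $a>0$.

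For a strategy $v$ of agent $i$, put $\Lambda=\Lambda(x_i,x_i^{(N)},v)$ and $\Lambda'=\Lambda(x_i,z_i,v)$. Then $|\sqrt\Lambda-\sqrt{\Lambda'}|\le\mathsf e_i$. For $\tau>1$ it follows that $\Lambda\le\tau\Lambda'+\frac\tau{\tau-1}\mathsf e_i^2$, and likewise with $\Lambda$ and $\Lambda'$ exchanged. We apply H\"older's inequality with exponent $\tau$ and note that all the expectations are at least $1$. Uniformly in $v$, this gives
\begin{equation}\label{Holder}
(1+o(1))\,\E e^{\gamma\tau^{-2}\Lambda'}\le\mathcal J_i(v,u^N_{-i})\le(1+o(1))\,\E e^{\gamma\tau^2\Lambda'} .
\end{equation}

For $\tau$ near $1$, equation \eqref{Riccati} remains solvable with $\gamma\tau^{-2}$ in place of $\gamma$. The left-hand expectation in \eqref{Holder} is at least the corresponding value of Problem (BR). By continuous dependence of $(\Pi,S,V_0)$ on the risk parameter, this value differs from $J_i^*(z_i)$ by an amount that vanishes as $\tau\downarrow1$, uniformly in $i$ and $N$.

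Now take $v=\bar u_i[z_i]$. By linearity, $\sqrt{\Lambda'}\le C+\sqrt{\Lambda_0}$, where $\Lambda_0$ is the quadratic cost of the optimal process for $z=0$ and $\xi_i=0$. This variable is the squared Hilbert norm of a centered Gaussian vector. It thus has the law of $\sum_ka_kZ_k^2$, with independent standard normal $Z_k$ and summable $a_k\ge0$ not depending on $i$ or $N$. Lemma \ref{lem:BR} gives $\E e^{\gamma\Lambda_0}<\infty$, so $2\gamma\max_ka_k<1$. Consequently $\sup_{i,N}\E e^{\gamma'\Lambda'}<\infty$ for some $\gamma'>\gamma$. The right-hand expectation in \eqref{Holder} therefore tends uniformly to $J_i^*(z_i)$ as $\tau\downarrow1$. We conclude by letting first $N\to\infty$ and then $\tau\downarrow1$.
\end{proof}

\begin{theorem}\label{thm:Nash}
Under (A1)--(A5), the following are equivalent.

(a) The system \eqref{GMFG} has a solution.

(b) For all large $N$ there is a decentralized $\varepsilon_N$-Nash equilibrium $u^N$, where $\varepsilon_N\to0$ and $\sup_N\max_i\mathcal J_i(u^N)<\infty$.

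\noindent Moreover, (a) follows if (b) holds along a subsequence.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Assume (a), and let $u_i^N=\bar u_i[z_{\alpha_i}]$. The exponential moments of these controls are at most $J_i^*(z_{\alpha_i})\le C$. By (A4), $\E x_j=m_{\alpha_j}+o(1)$. By (A5) and the uniform continuity of $m$, $\E x_i^{(N)}=z_{\alpha_i}+o(1)$. Lemma \ref{lem:approx} now gives (b).

\textbf{Step 2.} Assume (b) along a subsequence, and put $z_i=\E x_i^{(N)}$. The bound on the costs implies the hypothesis of Lemma \ref{lem:approx}. The process $x_i^{(N)}$ is independent of $(x_i,u_i^N)$, and $e^{\gamma\Lambda(x,z,u)}$ is convex in $z$. By Jensen's inequality and the equilibrium property,
\[
J_i(z_i;u_i^N)\le\mathcal J_i(u^N)\le J_i^*(z_i)+o(1).
\]
Let $\mathcal M(z,a)$ be the function $m$ in \eqref{mean} for $y=\bG z$ and $m(0)=a$. The map $\mathcal M$ is linear and continuous for the supremum norm. By \eqref{convex},
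\begin{equation}\label{almost}
\E x_i=\mathcal M(z_i,\E\xi_i)+o(1).
\end{equation}

Define $m^N_\alpha=\E x_i$ for $\alpha\in I_i^N$. These functions are uniformly bounded and uniformly $\frac12$-H\"older in $t$, because $\E\int_0^T|u_i^N|^2\dd t\le C$. By (A3), the functions $\G m^N$ are bounded and equicontinuous on $[0,1]\times[0,T]$. Along a further subsequence they converge uniformly to a continuous function $z$. By (A5), $z_i=z_{\alpha_i}+o(1)$. Then \eqref{almost} and (A4) show that $m^N_\alpha\to m_\alpha:=\mathcal M(z_\alpha,m^x_\alpha)$ uniformly. Hence $z=\G m$, and \eqref{GMFG} has a solution.
\end{proof}

\section{Numerical example}\label{sec:num}

Consider the consensus game on the graphon $g(\alpha,\beta)=\cos^{18}(\pi(\alpha-\beta))$. Its nonzero eigenvalues are $2^{-18}\binom{18}{9+k}$ for $|k|\le9$, with eigenfunctions $e^{2\pi\mathrm ik\alpha}$. Thus $d_g=2^{-18}\binom{18}9$ and $\mu_*=9/10$, and the critical level in Example \ref{ex:consensus} is $\theta=3/5$. Let the agents be the damped oscillators
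\[
A=\begin{pmatrix}-0.4&0.2\\-0.2&0\end{pmatrix},\quad B=\sigma=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=\begin{pmatrix}0.8&0\\0&0\end{pmatrix},\quad Q_f=I_2,\quad R=1 .
\]
They have level $2\gamma$. For $\gamma\le0.3$ the game therefore has a unique equilibrium on every horizon.

For $\gamma=0.5$ the assumption $\Sigma\le M$ still holds. The model is \eqref{osc} with $\theta=1$, $h=0.4$ and $\eta=0.2$. At $\mu=0.9$ we find $\delta=0.3$, $r_1=-0.2$, $r_2=-0.8$ and $\nu_1=\nu_2=1/2$. By \eqref{realcase}, $\Delta$ has the sign of
\[
f(T)=\frac{\cosh(3T/10)}{\cosh(\sqrt3\,T/5)}+\cos\frac{\sqrt3\,T}{10}.
\]
Some rounded values are as follows.
\[
\begin{array}{c|cccccc}
T&0&5&10&12&13&15\\\hline
f(T)&2&1.45&0.47&0.09&-0.08&-0.36
\end{array}
\]
On $[0,10\pi/\sqrt3]$ the function $f$ decreases strictly from $2$ to a negative value. It has exactly one zero there, $T_*\approx12.5$. Take $T=T_*$ and $m^x_\alpha=b\cos(2\pi\alpha)$. By \eqref{compat}, the system \eqref{GMFG} has no solution unless $b$ lies on a certain line in $\mathbb R^2$. For all other $b$, Theorem \ref{thm:Nash} excludes decentralized $o(1)$-Nash equilibria with bounded costs.

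\section{Conclusion}\label{sec:conclusion}

For risk-sensitive LQG GMFGs with a scalar tracking coupling, we have found the exact set of network eigenvalues at which agents of a given risk level can fail to have an equilibrium. As $\theta$ grows from $0$ to $1$, this set opens from the ray $(1,\infty)$ to the half-plane $\re\mu>1/2$, always omitting the point $1$. Beyond $\theta=1$ it contains every point except $0$ and $1$.

The characterization concerns the whole class $\mathcal C_\theta$. A particular model on a particular horizon may well be solvable when the spectral condition fails. For general matrices $\Gamma,\Gamma_f$ we have only the sufficient condition \eqref{matrixcond}, whose constant is optimal. Coupling through the drift is not treated here.

\begin{thebibliography}{99}

\bibitem{ACL} A. Aurell, R. Carmona, and M. Lauri\`ere, \emph{Stochastic graphon games: II. The linear-quadratic case}, Appl. Math. Optim. \textbf{85} (2022); arXiv:2105.12320.

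\bibitem{BSYY} A. Bensoussan, K. C. J. Sung, S. C. P. Yam, and S. P. Yung, \emph{Linear-quadratic mean field games}, J. Optim. Theory Appl. \textbf{169} (2016), 496--529.

\bibitem{CaH} P. E. Caines and M. Huang, \emph{Graphon mean field games and their equations}, SIAM J. Control Optim. \textbf{59} (2021), 4373--4399.

\bibitem{CH} T. Chen and M. Huang, \emph{Risk-sensitive linear-quadratic-Gaussian graphon mean-field games}, arXiv:2604.23313 (2026).

\bibitem{DL} F. Delarue and P. Lavigne, \emph{Robust mean-field games under entropy-based uncertainty}, arXiv:2603.18628 (2026).

\bibitem{FMP} N. Fontana, M. Martini, and H. Pham, \emph{Linear-quadratic mean field games with Volterra dynamics}, arXiv:2610.37622 (2026).

\bibitem{GCH} S. Gao, P. E. Caines, and M. Huang, \emph{LQG graphon mean field games: analysis via graphon-invariant subspaces}, IEEE Trans. Automat. Control \textbf{68} (2023); arXiv:2004.00679.

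\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--252.

\bibitem{J} D. H. Jacobson, \emph{Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games}, IEEE Trans. Automat. Control \textbf{18} (1973), 124--131.

\bibitem{K} R. E. Kalman, \emph{When is a linear control system optimal?}, J. Basic Eng. \textbf{86} (1964), 51--60.

\bibitem{KS} I. Karatzas and S. E. Shreve, \emph{Brownian motion and stochastic calculus}, 2nd ed., Springer, 1991.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007), 229--260.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach spaces}, Springer, 1991.

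\bibitem{LLMG} L. Li, C. H. Lee, S. Mu, and J. Gong, \emph{Critical non-Hermitian skin effect}, Nat. Commun. \textbf{11} (2020), 5491.

\bibitem{MB} J. Moon and T. Ba\c sar, \emph{Linear quadratic risk-sensitive and robust mean field games}, IEEE Trans. Automat. Control \textbf{62} (2017), 1062--1077.

\bibitem{PW} S. Peng and Z. Wu, \emph{Fully coupled forward-backward stochastic differential equations and applications to optimal control}, SIAM J. Control Optim. \textbf{37} (1999), 825--843.

\bibitem{TZB} H. Tembine, Q. Zhu, and T. Ba\c sar, \emph{Risk-sensitive mean-field games}, IEEE Trans. Automat. Control \textbf{59} (2014), 835--850.

\bibitem{WH} Y. Wang and M. Huang, \emph{Risk-sensitive linear-quadratic mean-field games: asymptotic solvability and decentralized $O(1/N)$-Nash equilibria}, J. Syst. Sci. Complex. \textbf{38} (2025).

\bibitem{XGHG} D. Xu, Z. Gou, N. Huang, and S. Gao, \emph{Linear-quadratic graphon mean field games with common noise}, arXiv:2401.09030 (2024).

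\end{thebibliography}

\end{document}
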